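# HAAR SUBSPACES, PLANARITY, AND UNIQUE BEST APPROXIMATION IN COMPLEX $C(Q)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complex form of Mairhuber's problem asks whether a compact space $Q$ must embed in the plane if the complex space $C(Q)$ has a Haar subspace of finite dimension at least two. The answer has been known since 1973 for locally connected spaces. We prove that it is affirmative for every path-connected compact Hausdorff space and, more generally, for every continuum in which some proper subcontinuum meets all path components. The proof rests on a planarity criterion for one-dimensional continua that does not assume local connectedness. We also show that no solenoid carries such a Haar subspace, which settles the problem for compact groups. As an application, within these classes we determine the spaces on which best restricted range approximation from a subspace of finite dimension at least two, under a strong interior-point condition, can be unique for every function. The problem for arbitrary continua is not settled here.

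**Key words.** Haar subspace, Mairhuber's theorem, planar continuum, solenoid, best approximation, best restricted range approximation

**AMS subject classifications.** Primary, 41A52; Secondary, 41A29, 54C25, 54F15

## 1. Introduction.

Let $C(Q)$ be the space of complex-valued continuous functions on a compact Hausdorff space $Q$, with the uniform norm. Let $\mathcal P$ be a subspace of finite dimension $n$, let $\{\Omega_t:t\in Q\}$ be closed convex subsets of $\mathbb C$, and put

$$\mathcal P_\Omega=\{q\in\mathcal P:\ q(t)\in\Omega_t\ \text{ for all } t\in Q\}. \tag{1.1}$$

For metric $Q$ and lower semicontinuous ranges, Li and Ng [7] characterized the best approximations from $\mathcal P_\Omega$. They assumed a *strong interior point*, that is, an element $q_0\in\mathcal P$ with

$$0\in\operatorname{int}\bigcap_{t\in Q}\bigl(\Omega_t-q_0(t)\bigr). \tag{1.2}$$

Their characterization holds on every compact metric space. Uniqueness, on the other hand, depends on the topology of $Q$. Under (1.2), it can hold for all functions only if $\mathcal P$ is a *Haar subspace*, meaning that no nonzero element of $\mathcal P$ has $n$ distinct zeros (see section 6). Thus one is led to ask: On which spaces $Q$ are there Haar subspaces with $n\ge2$?

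For real scalars, the theorem of Mairhuber [8], in the general form given by Curtis [1], says that $Q$ must embed in a circle. For complex scalars, polynomials give Haar subspaces on every infinite compact subset of the plane, and the problem is whether any other infinite space can occur. Schoenberg and Yang [11] showed that no other finite polyhedron does. Further nonexistence results were obtained by Overdeck [10], and Henderson and Ummel [2] proved planarity for locally connected spaces. The last result is the most general one known to us. Local connectedness matters because nonplanar locally connected continua are recognized by a finite list of forbidden subspaces, and no comparable description is available for other continua.

Our main result, Theorem 4.2, proves planarity for all path-connected $Q$. In fact it suffices that $Q$ be a continuum with a proper subcontinuum meeting every path component. The determinant of a Haar basis is an alternating function of $n$ points that does not vanish when the points are distinct. We turn it into such a function of two points by letting the other $n-2$ points recede toward a suitable point of $Q$. In section 3 we show that a function of two points that locally resembles a difference of plane coordinates forces planarity. For this we enlarge $Q$ to a locally connected continuum and apply a theorem of Skopenkov [13]. The function itself is constructed in section 4.

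Solenoids are natural candidates for a counterexample outside this class. They are nonplanar although all their proper closed subsets are planar, and the $3$-adic solenoid even carries a nonvanishing alternating function of two points [13]. In section 5 we exclude them by a different argument, which uses the linear structure of $\mathcal P$. The consequences for best approximation are collected in section 6, where we also describe the case that remains open.

We close this section with some notation. A continuum is a compact connected Hausdorff space, and a Peano continuum is a locally connected metrizable one. We write $\mathbb C^*=\mathbb C\setminus\{0\}$ and

$$F(Y)=\{(x,y)\in Y\times Y:\ x\ne y\}.$$

A space is *planar* if it embeds in $\mathbb C$. Standard facts on dimension and on continua are taken from [4] and [9]. We use in particular the *boundary bumping theorem*: every component of a nonempty proper closed subset of a continuum meets the boundary of that subset.

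## 2. Preliminaries.

Throughout this section $\mathcal P\subseteq C(Q)$ is a Haar subspace of dimension $n\ge2$ with basis $\phi_1,\dots,\phi_n$. The function

$$D(x_1,\dots,x_n)=\det\bigl(\phi_j(x_i)\bigr) \tag{2.1}$$

is continuous and alternating, and it is nonzero when its arguments are distinct.

Let $Z$ be a list of $n-2$ distinct points, and let $z_0\notin Z$. The elements of $\mathcal P$ vanishing on $Z$ form a two-dimensional space. Choose a basis $g,h$ of it with $h(z_0)=0$, and put $e=g/h$ on $Q\setminus(Z\cup\{z_0\})$. On that set,

$$D(x,y,Z)=c\,h(x)h(y)\bigl(e(x)-e(y)\bigr) \tag{2.2}$$

with a constant $c\neq0$. In particular, $e$ is continuous and injective.

The next lemma collects elementary reductions; compare [2, 10, 11].

**LEMMA 2.1.** *Suppose that $Q$ has no isolated points. Then $Q$ is metrizable and its proper closed subsets are planar. Moreover, $Q$ itself is planar in each of the following cases:*

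(i) *$Q$ is disconnected;*

(ii) *$Q$ is a continuum with $\dim Q\ge2$;*

(iii) *$Q$ is a continuum with a separating point;*

(iv) *$n=2$.*

*Proof.* The complement of a proper closed subset is infinite, so $Z$ and $z_0$ can be chosen in it. Hence the subset is planar. Since $Q$ is a union of two such subsets, it is metrizable, and (i) follows as well.

Next, $Q$ is not the sphere $S^2$. Indeed, on $S^2$ the function $D(\cdot,z_1,\dots,z_{n-1})$ would have $n-1$ zeros, each of local degree $\pm1$ by (2.2). These degrees would be equal, because the $z_i$ can be permuted by a motion without collisions. But their sum must be zero. Thus it always suffices to embed $Q$ in $S^2$. In case (iv), the map $x\mapsto[\phi_1(x):\phi_2(x)]$ does so.

(ii) Some proper closed subset has dimension two and, being planar, contains a disk. By local planarity and invariance of domain, $Q$ has an open subset homeomorphic to $\mathbb C$. Let $\Delta$ be its open unit disk. The set $Q\setminus\overline\Delta$ is connected, since $Q$ and the collar around $\overline\Delta$ are connected. An embedding of $Q\setminus\Delta$ in $S^2$ therefore puts $Q\setminus\overline\Delta$ on one side of the image of $\operatorname{bd}\Delta$. By the Schoenflies theorem, $\Delta$ can be placed on the other side.

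(iii) Write $Q=Q_1\cup Q_2$, with nondegenerate continua meeting only at $a$. Choose a proper subcontinuum $E$ of $Q_2$ containing $a$ and another point $b$, and regard $Q_1\cup E$ as a subset of $\mathbb C$. The components of $S^2\setminus E$ are simply connected. Hence

$$\frac{x-a}{x-b}=r(x)\exp(i\theta(x))\quad\text{on } Q_1\setminus\{a\},$$

with $r>0$ and $\theta$ real and continuous. The map $x\mapsto r(x)\exp(i\arctan\theta(x))$, extended by $a\mapsto0$, embeds $Q_1$ in $\{\operatorname{Re}z>0\}\cup\{0\}$. Embed $Q_2$ in the same way in the opposite half-plane. □

We also need the connectedness of unordered configuration spaces. We include a proof since no paths are assumed to exist. Let $B_k(E)$ be the space of $k$-element subsets of a metric space $E$, with the Hausdorff metric.

**LEMMA 2.2.** *If $E$ is a nondegenerate connected metric space, then every locally constant function $\kappa$ on $B_k(E)$ is constant.*

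*Proof.* We use induction on $k$, the case $k=1$ being clear. For $k\ge2$, any two $k$-sets meet a common third one. So it suffices to show that $\kappa$ is constant on the sets containing a given point $q$. If $E\setminus\{q\}$ is connected, this is the induction hypothesis.

Otherwise let $E\setminus\{q\}=A\cup B$ be a separation. Then $A\cup\{q\}$ and $B\cup\{q\}$ are connected and infinite. For $0\le i\le k-1$, let $\mathcal S_i$ consist of the $k$-sets containing $q$ and exactly $i$ points of $A$. Take $\sigma\in\mathcal S_i$ and $\sigma'\in\mathcal S_{i+1}$. By induction in $A\cup\{q\}$, we can replace $(\sigma\cap A)\cup\{q\}$ by $\sigma'\cap A$ without changing $\kappa$. By induction in $B\cup\{q\}$, we can then replace $\sigma\cap B$ by $(\sigma'\cap B)\cup\{q\}$. Thus $\kappa(\sigma)=\kappa(\sigma')$, and $\kappa$ is constant on $\bigcup_i\mathcal S_i$. □

## 3. A planarity criterion for one-dimensional continua.

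Formula (2.2) suggests the following definition.

**DEFINITION 3.1.** *A* skew map *on a metric space $Y$ is a continuous function $u:F(Y)\to\mathbb C^*$ with $u(y,x)=-u(x,y)$. It is* flat *at $a\in Y$ if there are a neighborhood $V$ of $a$, a continuous injection $e:V\to\mathbb C$, and a continuous symmetric function $\psi:F(V)\to\mathbb C$ such that*

$$u(x,y)=\bigl(e(x)-e(y)\bigr)\exp\psi(x,y)\quad\text{on }F(V). \tag{3.1}$$

We use the following result of Skopenkov [13]. It is stated there for equivariant maps $F(Y)\to S^1$, and $u/|u|$ is such a map.

**PROPOSITION 3.1.** *A Peano continuum that admits a skew map is planar.*

As shown in [13], this is false for the $3$-adic solenoid. The next theorem shows that flatness can take the place of local connectedness.

**THEOREM 3.1.** *Let $Q$ be a one-dimensional metric continuum and let $p\in Q$. Then $Q$ is planar if and only if it admits a skew map that is flat at every point of $Q\setminus\{p\}$.*

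*Proof.* If $Q\subseteq\mathbb C$, take $u(x,y)=x-y$. Conversely, let $u$ be given. We extend it to a skew map on a Peano continuum containing $Q$.

*Step 1: attaching disks.* Choose a countable, locally finite open cover $\{V_j\}$ of $Q\setminus\{p\}$ such that:

- each $\overline V_j$ misses $p$ and lies in a set on which (3.1) holds;
- $\dim\operatorname{bd}V_j\le0$;
- $\operatorname{diam}V_j\to0$.

Put

$$U_j=V_j\setminus\bigcup_{i<j}\overline V_i,\qquad A_j=\overline U_j,\qquad K=Q\setminus\bigcup_jU_j,$$

and discard the empty $U_j$. The compact set $K$ contains $p$ and is contained in $\{p\}\cup\bigcup_j\operatorname{bd}V_j$. By the countable sum theorem it is zero-dimensional.

Let $e_j,\psi_j$ satisfy (3.1) on $A_j$. Take a closed round disk $\Delta_j\subset\mathbb C$ containing $e_j(A_j)$ in its interior, and attach it to $Q$ by identifying $A_j$ with $e_j(A_j)$. We metrize the union $Q^+$ so that $\operatorname{diam}\Delta_j\to0$. Explicitly, embed $Q$ in a Hilbert space, extend $e_j^{-1}$ to a continuous map $r_j:\Delta_j\to\overline{\operatorname{conv}}A_j$, and embed $\Delta_j$ by

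$$z\longmapsto\bigl(r_j(z),\ \varepsilon_j\operatorname{dist}(z,e_j(A_j))\,(1,z)\bigr).$$

Here the second component lies in a new orthogonal copy of $\mathbb C^2$ for each $j$, and $\varepsilon_j>0$ is sufficiently small. Then $Q^+$ is compact, and $\Delta_j$ is a neighborhood in $Q^+$ of every point of $U_j$.

*Step 2: extending $u$.* The set $F(A_j)$ is closed in $F(\Delta_j)$. By Tietze's theorem and symmetrization, $\psi_j$ extends to a continuous symmetric function on $F(\Delta_j)$. Define

$$u(z,z')=(z-z')\exp\psi_j(z,z')\quad\text{on }F(\Delta_j). \tag{3.2}$$

The sets $F(Q)$ and $F(\Delta_j)$ form a locally finite closed family in $F(Q^+)$, and the definitions agree on overlaps. Another application of Tietze's theorem, followed by antisymmetrization, extends $u$ to a continuous antisymmetric function $F(Q^+)\to\mathbb C$.

Let $N$ be the closure in $Q^+\times Q^+$ of the zero set of this extension. The set $N$ is symmetric and misses $F(Q)$. By (3.2) it also misses $(a,a)$ for $a\in Q\setminus K$. Using the maximum metric on the product, we conclude that

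$$\rho(a):=\tfrac12\min\bigl\{\operatorname{dist}(\{a\}\times Q,N),\ \operatorname{dist}(a,K)\bigr\}>0\quad\text{for }a\in Q\setminus K.$$

Put $\rho=0$ on $K$.

*Step 3: thinning the disks.* For each $a\in U_j$ choose a closed round disk in $\Delta_j$, centered at $a$, all of whose points are within distance $\rho(a)$ of $a$ in $Q^+$. Cover each compact layer

$$\{a\in Q:2^{-l-1}\le\operatorname{dist}(a,K)\le2^{-l}\},\qquad l\in\mathbb Z,$$

by finitely many such disks with centers in that layer. Let $\widehat Q$ be the union of $K$ and the chosen disks. The disks miss $K$ and accumulate only on $K$. Hence $\widehat Q$ is a continuum containing $Q$.

Near a point outside $K$, the space $\widehat Q$ is a finite union of closed disks, so it is locally connected there. A continuum that is not locally connected contains a nondegenerate subcontinuum of points at which it is not connected im kleinen [9, Chapter V]. Since $K$ contains no nondegenerate continuum, $\widehat Q$ is a Peano continuum.

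Finally, let $x\ne y$ belong to $\widehat Q$. If both belong to $K$, then $u(x,y)\ne0$. Otherwise there are $a,b\in Q$, not both in $K$, with $d(x,a)\le\rho(a)$ and $d(y,b)\le\rho(b)$. By the symmetry of $N$,

$$\operatorname{dist}((a,b),N)\ge2\max\{\rho(a),\rho(b)\}>0,$$

and therefore $(x,y)\notin N$. Thus $u$ is a skew map on $\widehat Q$, and Proposition 3.1 completes the proof. □

## 4. Haar subspaces on path-connected spaces.

A metric continuum $Q$ is *colocally connected* at $p$ if $p$ has arbitrarily small open neighborhoods with connected complements. Equivalently, there are continua $X_j$ such that

$$X_j\subseteq\operatorname{int}X_{j+1},\qquad\bigcup_jX_j=Q\setminus\{p\}. \tag{4.1}$$

We first show how to remove a singularity of a skew map at such a point.

**LEMMA 4.1.** *Let $Q$ be a one-dimensional metric continuum satisfying* (4.1), *and let $v$ be a skew map on $Y=Q\setminus\{p\}$ that is flat at every point. Suppose that, for each $j$, the maps*

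$$v(x,\cdot)|_{X_j}:X_j\to\mathbb C^*$$

*are mutually homotopic for all $x\neq p$ sufficiently close to $p$. Then $Q$ is planar.*

*Proof.* Passing to a subsequence of $(X_j)$, we may assume that the homotopy condition on $X_j$ holds for all $x\in W_j\setminus\{p\}$, where $W_j=Q\setminus X_{j+1}$.

Fix $o\in X_1$. Since $\dim Y\le1$, every continuous map from a closed subset of $Y$ to $\mathbb C^*$ extends to $Y$ [4, Chapter VI]. Choose a continuous $w:Y\to\mathbb C^*$ with $w(o)=1$ and $w(x)=v(x,o)$ on $Y\setminus\operatorname{int}X_2$. Dividing $v$ by $w(x)w(y)$ preserves the hypotheses. So we may assume that

$$v(x,o)=1\quad\text{for }x\in W_1\setminus\{p\}.$$

There is a continuous $\varphi:Y\to\mathbb C^*$ with $\varphi(o)=1$ whose restriction to each $X_j$ is homotopic to the maps $v(x,\cdot)$, $x\in W_j\setminus\{p\}$. Indeed, suppose that $\varphi$ has been defined on $X_j$, and take $x\in W_{j+1}\setminus\{p\}$. Then $\varphi=v(x,\cdot)\exp\theta$ on $X_j$ with $\theta$ continuous. A Tietze extension of $\theta$ extends $\varphi$ to $X_{j+1}$.

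For $x\in W_j\setminus\{p\}$ there is now a continuous function $\lambda(x,\cdot)$ on $X_j$ with

$$v(x,y)=\varphi(y)\exp\lambda(x,y),\qquad\lambda(x,o)=0. \tag{4.2}$$

It is unique because $X_j$ is connected. Hence the definitions for different $j$ agree. Since $v(x,\cdot)$ depends continuously on $x$ in the uniform norm on $X_j$, the function $\lambda$ is jointly continuous on each $(W_j\setminus\{p\})\times X_j$.

The set $\mathcal O=\bigcup_j(W_j\times\operatorname{int}X_j)$ is an open neighborhood of the closed set $\{p\}\times Y$ in $F(Q)$. It is disjoint from its mirror image, since $(x,y)\in W_j\times X_j$ and $(y,x)\in W_i\times X_i$ would give both $i>j$ and $j>i$. Choose a continuous $\chi:F(Q)\to[0,1]$ that equals $1$ near $\{p\}\times Y$ and has support in $\mathcal O$. Extend $\chi\lambda$ by zero, and set

$$u(x,y)=v(x,y)\exp\bigl(-(\chi\lambda)(x,y)-(\chi\lambda)(y,x)\bigr)\quad\text{on }F(Y).$$

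This is a skew map, flat at every point of $Y$. By (4.2), $u(x,y)=\varphi(y)$ near $\{p\}\times Y$. Thus $u(p,y)=-u(y,p)=\varphi(y)$ extends it to a skew map on $Q$, and Theorem 3.1 applies. □

**THEOREM 4.1.** *Let $Q$ be a metric continuum that is colocally connected at $p$, and let $C(Q)$ have a Haar subspace of dimension $n\ge2$. If $p$ lies on an arc in $Q$, or if $n\le3$, then $Q$ is planar.*

*Proof.* By Lemma 2.1 we may assume that $n\ge3$ and $\dim Q=1$. If $n\ge4$, let $\alpha:[0,1]\to Q$ be an arc with $\alpha(0)=p$. If $n=3$, let $\alpha\equiv p$. In either case

$$Z_t=\Bigl(\alpha\bigl(\tfrac{t}{n-2}\bigr),\alpha\bigl(\tfrac{2t}{n-2}\bigr),\dots,\alpha(t)\Bigr),\qquad0<t\le1,$$

is a list of $n-2$ distinct points. The function $\omega(t)=t+\max_{s\le t}d(\alpha(s),p)$ is continuous and strictly increasing. For $x\in Y=Q\setminus\{p\}$ put

$$t(x)=\omega^{-1}\bigl(\tfrac12\min\{d(x,p),1\}\bigr).$$

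Then $t(\cdot)$ is positive and continuous, $t(x)\to0$ as $x\to p$, and $x\notin\alpha([0,t(x)])$. Consequently

$$v(x,y)=D\bigl(x,y,Z_{\min\{t(x),t(y)\}}\bigr) \tag{4.3}$$

is a skew map on $Y$. We verify the two hypotheses of Lemma 4.1.

*Flatness.* Let $V\subseteq Y$ be a compact neighborhood of $a$, and let $0<s<\min_Vt(\cdot)$. For $(x,y)\in F(V)$, continue the logarithm of $D(x,y,Z_r)/D(x,y,Z_s)$ from the value $0$ at $r=s$ to $r=\min\{t(x),t(y)\}$. This gives a continuous symmetric logarithm of $v(x,y)/D(x,y,Z_s)$. Now apply (2.2) with $Z=Z_s$ and $z_0\ne a$, and shrink $V$ so that $h$ has a continuous logarithm on it. We obtain (3.1).

*The homotopy condition.* Fix $X=X_j$ from (4.1). Let $W$ be a closed neighborhood of $p$ disjoint from $X$, and let $E$ be the component of $p$ in $W$. By boundary bumping, $E$ is nondegenerate.

For $\sigma\in B_{n-1}(W)$, let $\kappa(\sigma)$ be the homotopy class of $D(\cdot,\sigma):X\to\mathbb C^*$. The ordering of $\sigma$ is immaterial, since multiplication by $-1$ does not change a homotopy class. As $X$ is compact, $\kappa$ is locally constant. By Lemma 2.2 it has a single value $\kappa_0$ on $B_{n-1}(E)$.

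For $x$ close to $p$ we have $t(x)<\min_Xt(\cdot)$ and $Z_{t(x)}\subseteq E$. The class of $v(x,\cdot)|_X$ is then $\kappa(\{x\}\cup Z_{t(x)})$. We claim that it equals $\kappa_0$ for all $x\ne p$ close enough to $p$.

Suppose that this fails along a sequence $x_k\to p$. Then $x_k\notin E$ for large $k$. The component $E_k$ of $x_k$ in $W$ is disjoint from $E$ and contains a point $z_k\in\operatorname{bd}W$. Passing to a subsequence, we may assume that $z_k\to z$ and that $E_k$ converges in the Hausdorff metric. The limit is a continuum in $W$ containing $p$ and $z$. Hence $z\in E\setminus\{p\}$.

Fix $s>0$ with $\alpha([0,s])\subseteq E\setminus\{z\}$. The sets $\{x\}\cup Z_r$ with $x\in E_k$ and $0<r\le s$ form a connected subset of $B_{n-1}(W)$. Therefore, for large $k$,

$$\kappa(\{x_k\}\cup Z_{t(x_k)})=\kappa(\{z_k\}\cup Z_s)=\kappa(\{z\}\cup Z_s)=\kappa_0.$$

This contradiction proves the claim, and Lemma 4.1 gives the result. □

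It remains to find the point $p$. The existence of points of colocal connectedness in arcwise connected continua is due to Krasinkiewicz and Minc [6]. We prove the version that we need.

**LEMMA 4.2.** *Let $Q$ be a metric continuum, and let $X$ be a proper subcontinuum meeting every path component of $Q$. Then $Q$ is colocally connected at some point outside $X$.*

*Proof.* The hypothesis is inherited by every proper subcontinuum containing $X$. We begin with a construction that depends on $X$, a number $\varepsilon>0$, and a nonempty open set $U$ disjoint from $X$.

Put $L_0=X$, and let $L_k$ be the union of all subcontinua of diameter at most $\varepsilon$ that meet $L_{k-1}$. Each $L_k$ is a continuum, by compactness of the space of subcontinua. Subdividing paths shows that $\bigcup_kL_k=Q$. By Baire's theorem there is a least $k\ge1$ for which $L_k\cap U$ has nonempty interior. Choose a nonempty open set

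$$O\subseteq(L_k\cap U)\setminus L_{k-1},\qquad\operatorname{diam}O<\varepsilon.$$

Let $M$ be the union of the subcontinua of diameter at most $\varepsilon$ that meet both $\overline O$ and $L_{k-1}$. Then $M$ is compact and

$$\overline O\subseteq M\subseteq N:=\{x:\operatorname{dist}(x,O)\le\varepsilon\}.$$

Let $C$ be the component of $Q\setminus O$ containing $L_{k-1}$. There are two cases.

(a) $Q\setminus C\subseteq N$. Then $C$ is a proper subcontinuum containing $X$, and its complement has diameter at most $3\varepsilon$.

(b) There is a point $z\notin C\cup N$. Choose a relatively open and closed subset $B$ of $Q\setminus O$ that contains $z$ and misses $C$, and put

$$X'=\bigl(Q\setminus(O\cup B)\bigr)\cup M.$$

The set $C\cup M$ is connected and contains $\overline O$, and every component of $Q\setminus O$ meets $\overline O$. Hence $X'$ is a continuum. It misses $z$, and it contains the open neighborhood $Q\setminus B$ of $X$.

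We draw two conclusions. First, *$X$ lies in the interior of a proper subcontinuum.* To see this, choose $U$ and $\varepsilon$ with $\operatorname{dist}(U,X)>\varepsilon$, and take $C$ in case (a) and $X'$ in case (b).

Second, *for every $\varepsilon>0$, $X$ lies in a proper subcontinuum whose complement has diameter at most $3\varepsilon$.* Start the construction with $U=Q\setminus X$. Whenever (b) occurs, repeat it with $X'$ and $Q\setminus(X'\cup N)$ in place of $X$ and $U$. If (a) never occurs, we obtain open sets $O_j$ and nonempty compact sets $B_j$ with

$$B_{j+1}\subseteq B_j,\qquad\operatorname{dist}(O_j,O_{j+1})\ge\varepsilon.$$

Take a path $\beta:[0,1]\to Q$ from the original $X$ to a point of $\bigcap_jB_j$, and let $s_j>0$ be its first time in $B_j$. Since $B_j$ is relatively open in $Q\setminus O_j$, we have $\beta(s_j)\in\overline O_j$. Thus $d(\beta(s_j),\beta(s_{j+1}))\ge\varepsilon$. This is impossible, because $(s_j)$ is nondecreasing and hence convergent. So (a) occurs at some stage.

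Applying the two conclusions alternately gives proper subcontinua $X_j\supseteq X$ with $X_j\subseteq\operatorname{int}X_{j+1}$ and $\operatorname{diam}(Q\setminus X_j)\to0$. By compactness their complements have exactly one common point $p$, and (4.1) holds. □

We can now prove the main theorem.

**THEOREM 4.2.** *Let $Q$ be a continuum in which some proper subcontinuum meets every path component. If $C(Q)$ has a Haar subspace of finite dimension $n\ge2$, then $Q$ is planar. In particular, every path-connected compact Hausdorff space carrying such a subspace is planar.*

*Proof.* By Lemma 2.1, $Q$ is metrizable. Let $X$ be the given subcontinuum, and let $p\notin X$ be provided by Lemma 4.2. The point $p$ is joined to $X$ by a path and hence by an arc. Theorem 4.1 applies. When $Q$ is path-connected, take $X$ to be a single point. □

*Remark* 4.1. Theorem 4.2 cannot be obtained by applying the locally connected case to subspaces. For example, let $Q$ consist of a circle and a ray that starts on the circle, is otherwise disjoint from it, and spirals onto it. In a planar embedding the spiral would have to cross the initial segment of the ray, so $Q$ is not planar. Yet $Q$ is path-connected and not locally connected, and all its proper closed subsets are planar.

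**COROLLARY 4.1.** *Let $Q$ be a continuum that contains an arc and is semilocally connected, that is, every point has arbitrarily small open neighborhoods whose complements have finitely many components. If $C(Q)$ has a Haar subspace of finite dimension $n\ge2$, then $Q$ is planar.*

*Proof.* By Lemma 2.1 we may assume that $Q$ is metric and has no separating point. A semilocally connected continuum is colocally connected at each nonseparating point [15, Chapter III]. Apply Theorem 4.1 at a point of the arc. □

## 5. Haar subspaces on solenoids.

A *solenoid* is an inverse limit $\Sigma=\varprojlim\mathbb R/T_k\mathbb Z$, where the ratios $T_{k+1}/T_k$ are integers greater than one. It is a compact connected abelian group. Let $\iota:\mathbb R\to\Sigma$ be the canonical injective homomorphism. The kernels $G_k$ of the projections onto $\mathbb R/T_k\mathbb Z$ are nontrivial compact subgroups shrinking to $\{0\}$, and $\iota(t)\in G_k$ only for $t\in T_k\mathbb Z$.

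In the next proof we take $n-1$ bundles of parallel arcs and find an element of $\mathcal P$ whose zeros single out one extreme arc in each bundle. A small translation produces a second such selection, and we show that the two cannot coexist. The argument is a topological analogue of the uniqueness of a sink in the orientations studied in [14].

**THEOREM 5.1.** *If $\Sigma$ is a solenoid, then $C(\Sigma)$ has no Haar subspace of finite dimension $n\ge2$.*

*Proof.* Suppose that $\mathcal P$ is such a subspace. Put $r=n-1$ and fix distinct points $a_0,\dots,a_r$. For a list $x=(x_1,\dots,x_r)$ of distinct points other than $a_0$, let

$$\ell_x=\frac{D(\cdot,x)}{D(a_0,x)}\in\mathcal P,\qquad\text{and put}\quad\ell=\ell_{(a_1,\dots,a_r)}.$$

*Step 1: the bundles.* For small $\mu>0$ and $1\le j\le r$, let $s_j$ be the least positive number for which $\zeta_j:=\ell(a_j+\iota(s_j))$ has modulus $\mu$. Since $\ell$ has only finitely many zeros, $s_j\to0$ as $\mu\to0$. For $G=G_k$ and $g\in G$ define the *strand*

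$$\gamma_j^g(t)=a_j+g+\iota(s_jt),\qquad0\le t\le1.$$

Let $S_j$ be the union of these strands over $g\in G$.

Choose first $\mu$ small and then $k$ large. Then all the strands are pairwise disjoint and miss $a_0$, and the following statements hold.

(S1) $|\ell|\le2\mu$ on $S_j$. Moreover, $|\ell(\gamma_j^g(0))|<\mu/100$ and $|\ell(\gamma_j^g(1))-\zeta_j|<\mu/100$.

(S2) $|D(a_0,x)/D(a_0,y)-1|<1/100$ for $x,y\in S_1\times\dots\times S_r$.

(S3) If $\xi_j$ is a convex combination of evaluations at points of $S_j$, then $\xi_1,\dots,\xi_r$ and evaluation at $a_0$ are linearly independent on $\mathcal P$.

(S4) If $q\in\mathcal P$, $q(a_0)=0$, and $|q|\le4\mu$ at some point of each $S_j$, then the oscillation of $q$ on each $S_j$ is less than $\mu/100$.

Indeed, (S1) and (S2) follow from continuity. The functionals in (S3) are uniformly close to the basis of $\mathcal P^*$ given by evaluation at $a_0,\dots,a_r$. This proves (S3). It also shows that $\|q\|\le C\mu$ in (S4), with $C$ independent of $\mu$ and $k$. Hence (S4) follows from the equicontinuity of the unit ball of $\mathcal P$. From now on $\mu$ is fixed, and $k$ is taken large enough for the uniform approximations below.

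*Step 2: a translation-invariant index.* Let $g=(g_1,\dots,g_r)\in G^r$, fix $j$, and let $h\in G\setminus\{g_j\}$. Choose points $x_i$ on the strands $\gamma_i^{g_i}$ for $i\ne j$. The function

$$H(t,t')=D\bigl(\gamma_j^h(t'),x_1,\dots,x_{j-1},\gamma_j^{g_j}(t),x_{j+1},\dots,x_r\bigr) \tag{5.1}$$

has no zero on $[0,1]^2$. Because $D$ is alternating, $H(1,0)/H(0,1)\to-1$ as $k\to\infty$. The convergence is uniform in all the choices, even if an arbitrary $z\in\Sigma$ is added to all $n$ arguments.

Thus, for large $k$, the increment of $\arg H$ from $(0,1)$ to $(1,0)$ is within $1/10$ of $\pi m_j(g,h)$ for an odd integer $m_j(g,h)$. By continuity and connectedness, this integer depends neither on the positions of the $x_i$ on their strands nor on $z\in\Sigma$. Taking $z\in G$ gives

$$m_j\bigl((g_1+z,\dots,g_r+z),\,h+z\bigr)=m_j(g,h). \tag{5.2}$$

*Step 3: extreme strands.* We show that there are $g\in G^r$ and odd integers $m_1,\dots,m_r$ such that

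$$m_j(g,h)=m_j\quad\text{for all }j\text{ and all }h\in G\setminus\{g_j\}. \tag{5.3}$$

For $c\in[-1,1]^r$, let $\ell^c\in\mathcal P$ be determined by

$$\ell^c(a_0)=1,\qquad\ell^c(a_j)=\zeta_j\bigl(-\tfrac12+3ic_j\bigr).$$

By (S4), applied to $\ell^c-\ell$,

$$\Bigl|\frac{\ell^c}{\zeta_j}-\frac{\ell}{\zeta_j}+\frac12-3ic_j\Bigr|<\frac1{100}\quad\text{on }S_j. \tag{5.4}$$

Hence each path $\zeta_j^{-1}\ell^c\circ\gamma_j^h$ starts within $1/50$ of $-\frac12+3ic_j$ and ends within $1/50$ of $\frac12+3ic_j$. Say that the strand $\gamma_j^h$ *passes above zero* if this path avoids zero and its argument, chosen initially in $(\pi/2,3\pi/2)$, ends in $(-\pi/2,\pi/2)$.

Let $U_j$ be the set of $c$ for which all strands of $S_j$ pass above zero. It is relatively open in the cube, since $G$ is compact. By (S1) and (5.4), it contains the face $c_j=1$ and misses the face $c_j=-1$. The Poincaré–Miranda theorem, applied to the functions

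$$\operatorname{dist}(c,[-1,1]^r\setminus U_j)-\operatorname{dist}(c,U_j),$$

gives a point $c$ belonging to $\overline U_j\setminus U_j$ for every $j$.

For this $c$, every strand on which $\ell^c$ has no zero passes above zero. Since $c\notin U_j$, the function $\ell^c$ has a zero in each $S_j$. By the Haar condition it has exactly one there, say $x_j=\gamma_j^{g_j}(t_j)$. Thus $\ell^c=\ell_x$, and all strands $\gamma_j^h$ with $h\ne g_j$ pass above zero.

By (5.4), $\operatorname{Re}(\ell(x_j)/\zeta_j)$ is within $1/100$ of $1/2$. Hence, for large $k$, we have $t_j\in[\eta,1-\eta]$ with $\eta>0$ independent of $k$. Compute the increment of $\arg H$ along

$$(0,1)\longrightarrow(t_j,1)\longrightarrow(t_j,0)\longrightarrow(1,0).$$

On the first and last segments $|t-t'|\ge\eta$. There $H$ is bounded away from zero independently of $k$, and its dependence on $h$ tends uniformly to zero. On the middle segment $H$ is a constant multiple of $\ell^c\circ\gamma_j^h$. These paths all pass above zero, so by the location of their endpoints their argument increments differ by less than $1/2$. Consequently, for large $k$, the total increments for different $h$ differ by less than $1$. This proves (5.3).

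*Step 4: the contradiction.* Take $z\in G\setminus\{0\}$ and put $g'_j=g_j+z$. By (5.2) and (5.3),

$$m_j(g,g'_j)=m_j(g',g_j)=m_j. \tag{5.5}$$

For a variable point $t\in[0,1]^r$, now set

$$x_j=\gamma_j^{g_j}(t_j),\qquad y_j=\gamma_j^{g'_j}(1-t_j),\qquad R_j(t)=\frac{\ell_x(y_j)}{\ell_y(x_j)}\in\mathbb C^*.$$

By (S4), applied to $\ell_x-\ell$ and $\ell_y-\ell$, both $\ell_x(y_j)$ and $-\ell_y(x_j)$ are within $\mu/100$ of $\ell(y_j)-\ell(x_j)$. On the face $t_j=0$ they are therefore within $3\mu/100$ of $\zeta_j$. Choose a continuous argument $\theta_j$ of $-R_j$ on the cube with $|\theta_j|<1/10$ on that face.

Let $t_j$ increase from $0$ to $1$ with the other coordinates fixed. By (5.5) and (S2), the argument of the numerator of $R_j$ increases by $\pi m_j$ and that of the denominator by $-\pi m_j$, each up to an error less than $1/5$. Thus $|\theta_j-2\pi m_j|<1$ on the face $t_j=1$.

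Since $m_j\neq0$, the Poincaré–Miranda theorem applies to the functions $(\operatorname{sgn}m_j)\theta_j-\pi$. It gives a point $t$ at which every $R_j$ is a positive real number. At this point $q=\ell_x-\ell_y$ satisfies

$$q(a_0)=0,\qquad\frac{q(y_j)+R_j\,q(x_j)}{1+R_j}=0\quad(1\le j\le r).$$

By (S3), $q=0$. But $q(y_1)=\ell_x(y_1)\ne0$. The proof is complete. □

**COROLLARY 5.1.** *If $Q$ is a compact group and $C(Q)$ has a Haar subspace of finite dimension $n\ge2$, then $Q$ is planar.*

*Proof.* We may assume that $Q$ is infinite, so it has no isolated points. By Lemma 2.1, only the connected one-dimensional case needs attention. Such a group is a circle or a solenoid [3], and Theorem 5.1 excludes the latter. □

## 6. Unique best restricted range approximation in $C(Q)$.

We return to the problem (1.1). The Haar–Kolmogorov theorem [5] (see also [12]) states that a finite-dimensional subspace of $C(Q)$ gives a unique best approximation to every function if and only if it is a Haar subspace.

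**THEOREM 6.1.** *Let $Q$ be an infinite compact Hausdorff space of one of the following kinds:*

(a) *a path-connected space or, more generally, a continuum with a proper subcontinuum meeting every path component;*

(b) *a semilocally connected continuum containing an arc;*

(c) *a compact group.*

*For each integer $n\ge2$, the following statements are equivalent:*

(i) *there are an $n$-dimensional subspace $\mathcal P$ and closed convex ranges $\{\Omega_t\}$, with a strong interior point, such that every $f\in C(Q)$ has a unique best approximation from $\mathcal P_\Omega$;*

(ii) *$C(Q)$ has an $n$-dimensional Haar subspace;*

(iii) *$Q$ is planar.*

*Proof.* (i)⟹(ii). Suppose that $\mathcal P$ is not a Haar subspace. Then some $f$ has distinct best approximations $q_1,q_2$ from $\mathcal P$. Let $q_0$ satisfy (1.2). For small $\varepsilon>0$, both $q_0+\varepsilon q_1$ and $q_0+\varepsilon q_2$ belong to $\mathcal P_\Omega$. They are best approximations to $q_0+\varepsilon f$ from $\mathcal P$, and hence from $\mathcal P_\Omega$. This contradicts (i).

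(ii)⟹(iii). Apply Theorem 4.2, Corollary 4.1, or Corollary 5.1.

(iii)⟹(i). Let $e:Q\to\mathbb C$ be an embedding. Take $\mathcal P=\operatorname{span}\{1,e,\dots,e^{n-1}\}$ and $\Omega_t=\mathbb C$, and apply the Haar–Kolmogorov theorem. □

*Remark* 6.1. We do not know whether (ii) implies (iii) for every compact space. An isolated point can be deleted at the cost of lowering $n$ by one, by passing to the functions that vanish there. Hence, by Lemma 2.1 and the results above, any counterexample would yield one that is a one-dimensional metric continuum with the following properties: it has no separating point, it is not a solenoid, and each of its proper subcontinua misses an entire path component.

## REFERENCES

[1] P. C. Curtis, Jr., *$n$-parameter families and best approximation*, Pacific J. Math., 9 (1959), pp. 1013–1027.

[2] G. W. Henderson and B. R. Ummel, *The nonexistence of complex Haar systems on nonplanar locally connected spaces*, Proc. Amer. Math. Soc., 39 (1973), pp. 640–641.

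[3] K. H. Hofmann and S. A. Morris, *The Structure of Compact Groups*, de Gruyter, Berlin, 1998.

[4] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, Princeton, NJ, 1941.

[5] A. N. Kolmogorov, *A remark on the polynomials of P. L. Chebyshev deviating the least from a given function*, Uspekhi Mat. Nauk, 3 (1948), pp. 216–221 (in Russian).

[6] J. Krasinkiewicz and P. Minc, *Continua and their open subsets with connected complements*, Fund. Math., 102 (1979), pp. 129–136.

[7] C. Li and K. F. Ng, *Constraint qualification, the strong CHIP, and best approximation with convex constraints in Banach spaces*, SIAM J. Optim., 14 (2003), pp. 584–607.

[8] J. C. Mairhuber, *On Haar's theorem concerning Chebychev approximation problems having unique solutions*, Proc. Amer. Math. Soc., 7 (1956), pp. 609–615.

[9] S. B. Nadler, Jr., *Continuum Theory: An Introduction*, Marcel Dekker, New York, 1992.

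[10] J. M. Overdeck, *On the nonexistence of complex Haar systems*, Bull. Amer. Math. Soc., 77 (1971), pp. 737–740.

[11] I. J. Schoenberg and C. T. Yang, *On the unicity of solutions of problems of best approximation*, Ann. Mat. Pura Appl. (4), 54 (1961), pp. 1–12.

[12] I. Singer, *Best Approximation in Normed Linear Spaces by Elements of Linear Subspaces*, Springer-Verlag, Berlin, 1970.

[13] A. Skopenkov, *On the deleted product criterion for embeddability in $\mathbb R^m$*, Proc. Amer. Math. Soc., 126 (1998), pp. 2467–2476.

[14] T. Szabó and E. Welzl, *Unique sink orientations of cubes*, in Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science, 2001, pp. 547–555.

[15] G. T. Whyburn, *Analytic Topology*, Amer. Math. Soc. Colloq. Publ. 28, AMS, New York, 1942.
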